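# Sharp step size conditions for stochastic approximation with Nesterov momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the projected stochastic subgradient method with Nesterov momentum on nonsmooth convex problems. The main theorem of Zhang (arXiv:2406.06018) asserts almost sure convergence when the iterates are bounded and the momentum stays in a compact subset of $(0,1)$. We allow any momentum sequence $\theta_k\in[0,1]$ with finite memory $t_k=1+\theta_{k+1}+\theta_{k+1}\theta_{k+2}+\cdots$, including sequences that tend to one. For subgradients of linear growth, and with no boundedness assumption, the iterates converge almost surely (weakly, in Hilbert space) if
$$\sum t_k\alpha_k=\infty,\qquad \sum t_k^2\bar\alpha_k^2+\sum t_k^3(\alpha_k-\bar\alpha_k)^2<\infty .$$
Here $\alpha_k$ is the step size and $\bar\alpha_k$ is a regular reference sequence, possibly zero. Counterexamples show that this condition is sharp. For $\theta_k=1-ak^{-q}$, an admissible power schedule tolerates all perturbations of order $k^{-\rho}$ if and only if $\rho>(1+3q)/2$. The convergence theorem also holds for the proximal Robbins–Monro method and for a splitting method for composite problems.

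## 1 Introduction

With momentum, each sampled subgradient keeps acting on the iterates long after it is drawn. If this memory is bounded, the classical step size conditions remain valid. We show that a second condition appears when the memory grows. Small irregularities of the step sizes can then feed energy into the iteration, and we determine how much irregularity can be allowed.

### 1.1 Stochastic approximation

The problem is to minimize a convex function $f(x)=\mathbb E[F(x,\xi)]$ over a closed convex set $C$, using samples of $\xi$. Without momentum, almost sure convergence is obtained from the Robbins–Siegmund theorem [14] under the conditions $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. The steps need not be monotone or regular.

### 1.2 Stochastic approximation with momentum

With Nesterov momentum, the iteration is
$$x_k=v_k+\theta_k(v_k-v_{k-1}),\qquad v_{k+1}=\Pi_C(x_k-\alpha_kg_k),\qquad k\ge1, \tag{1}$$
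where $g_k$ is a stochastic subgradient. Zhang [18] treats (1) in $\mathbb R^n$ under the classical conditions, assuming $\theta_k\in[c,d]\subset(0,1)$ and bounded iterates. A variant for constant momentum assumes bounded subgradients instead.

Earlier results for momentum tending to one are of two kinds.

The first kind requires regular step sizes. Tao, Pan, Wu and Tao [17] obtain rates for expected function values of (1) on nonsmooth problems with a specific schedule. Sebbouh, Gower and Defazio [16] prove almost sure convergence of the heavy ball method on smooth convex problems, with momentum tied to the steps. Attouch, Fadili and Kungurtsev [3] allow general momentum, for smooth objectives and nonincreasing steps. The closest result is due to Salzo [15], who builds on Jang and Ryu [11] and on Boţ, Fadili and Nguyen [6]. He proves almost sure weak convergence of stochastic FISTA when the sampled part is smooth, the steps are nonincreasing and $t_k^2-t_k\le t_{k-1}^2$.

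The second kind allows irregular but smaller steps. It goes back to Gupal and Bazhenov [10]. Gitman, Lang, Zhang and Xiao [9] obtain $\liminf\|\nabla f(x_k)\|=0$ for a related method, for smooth $f$ with bounded gradients and bounded noise. In our normalization, their power schedules are $1-\theta_k\asymp k^{-q}$ and $\alpha_k\asymp k^{-s}$, with $1/2<q<1$ and $(1+3q)/2<s\le1+q$.

On the negative side, the Nesterov flow can fail to converge when its damping parameter is below three [19, 20]. Our counterexamples have a different cause, since they occur for arbitrarily large damping.

### 1.3 Contributions

- **A supermartingale lemma for unbounded memory.** Lemma 3 allows errors that are not summable. It needs only that their sums over blocks of one memory length be square summable.
- **Almost sure convergence.** Theorems 6 and 7 contain the main theorem of [18]. They cover nonsmooth constrained problems with regular steps, small irregular steps, and sums of the two. Theorems 11 and 12 treat the two proximal methods of [18].
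- **Necessary and sufficient conditions.** For every momentum sequence with finite memory, Theorem 14 identifies all weights $\omega_k$ for which $\sum\omega_k\alpha_k^2<\infty$ can replace $\sum\alpha_k^2<\infty$. Theorems 15 and 16 give the exact tolerance around a regular schedule. To our knowledge, neither direction of these tolerance results was known.

Section 2 proves the supermartingale lemma. Sections 3, 4 and 5 apply it to the subgradient, proximal and composite methods. Section 6 contains the counterexamples.

## 2 A supermartingale convergence lemma with long memory

Throughout, $\mathcal H$ is a separable real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. The starting points $v_0,v_1$, the steps $\alpha_k\ge0$ and the momenta $\theta_k\in[0,1]$ are deterministic. We write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, where $(\mathcal F_k)$ is a filtration for which $g_k$ is $\mathcal F_{k+1}$-measurable.

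### 2.1 The memory of the second-order recursion

Following Attouch and Cabot [2], set
$$t_k=1+\sum_{j>k}\theta_{k+1}\cdots\theta_j=1+\theta_{k+1}t_{k+1},\qquad h_k=\frac1{t_k},\qquad\gamma_k=t_k\alpha_k .$$
We always assume $t_k<\infty$. Otherwise a nonzero velocity can carry the iterates to infinity even when $f=0$. Define
$$u_k=t_k(x_k-v_k),\qquad \tilde u_k=t_k(v_{k+1}-v_k),\qquad z_k=v_k+u_k .$$

**Proposition 1.** *We have $\sum h_k=\infty$. The iterates (1) satisfy*
$$u_{k+1}=(1-h_k)\tilde u_k,\qquad z_{k+1}=v_k+\tilde u_k,$$
$$x_k=(1-h_k)v_k+h_kz_k,\qquad v_{k+1}=(1-h_k)v_k+h_kz_{k+1},$$
*and, for $k\ge2$,*
$$\|\tilde u_k\|\le\|u_k\|+\gamma_k\|g_k\|. \tag{2}$$
*If $C=\mathcal H$, then $\tilde u_k=u_k-\gamma_kg_k$ and $z_{k+1}=z_k-\gamma_kg_k$.*

*Proof.* The identities follow from $\theta_{k+1}t_{k+1}=t_k-1$. Inequality (2) holds because $v_k\in C$ and $\Pi_C$ is nonexpansive. For every $i$,
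$$\prod_{i\le k<n}(1-h_k)=\theta_{i+1}\cdots\theta_n\,t_n/t_i\longrightarrow0,$$
since the numerator is a tail of the series defining $t_i$. Hence $\sum h_k=\infty$. ∎

Divide the positive integers into consecutive *blocks* $B_1,B_2,\dots$, ending each block as soon as the sum of $h_k$ over it reaches $1$. Thus $1\le\sum_{B_m}h_k<2$. Put
$$\|\eta\|_\theta^2=\sum_m\Big(\sum_{k\in B_m}|\eta_k|\Big)^2 .$$
By the Cauchy–Schwarz inequality,
$$\sum\eta_k^2\le\|\eta\|_\theta^2\le2\sum t_k\eta_k^2. \tag{3}$$

**Proposition 2.** *Let $0<c\le1$ and $\eta_k,\lambda_k\ge0$.*

*(a) Suppose $\|\eta\|_\theta<\infty$, $b_0=0$ and $b_k=(1-ch_k)b_{k-1}+\eta_k$. Then $(b_k)$ is bounded and $\|(h_kb_k)\|_\theta<\infty$.*

*(b) If the block sums of $\lambda$ are bounded, then so is $a_k=\sum_{j\ge k}\lambda_j\prod_{k\le i<j}(1-ch_i)$.*

*Proof.* A product of factors $1-ch_i$ over a range containing $r$ whole blocks is at most $e^{-cr}$. This gives (b). With $\Delta_l=\sum_{B_l}\eta_k$, it also gives
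$$\max_{k\in B_m}b_k\le e^c\sum_{l\le m}e^{-c(m-l)}\Delta_l .$$
The right side is the convolution of an $\ell^1$ sequence with an $\ell^2$ sequence, so it lies in $\ell^2$. This gives (a). ∎

### 2.2 The convergence lemma

We use the Robbins–Siegmund theorem [14] in the following form. Let $V_k,\beta_k,R_k,D_k$ be nonnegative and adapted, with $\mathbb E_kV_{k+1}\le(1+\beta_k)V_k+R_k-D_k$ and $\sum(\beta_k+R_k)<\infty$ a.s. Then a.s. $V_k$ has a finite limit and $\sum D_k<\infty$.

**Lemma 3.** *Let $E_k,K_k,D_k\ge0$ be adapted, let $S_k=1+E_k+K_k$, and let $0<c\le1$. Suppose that for all large $k$,*
$$\mathbb E_kE_{k+1}\le E_k-cD_k+R_k,\qquad \mathbb E_kK_{k+1}\le(1-ch_k)K_k+D_k+R_k, \tag{4}$$
*where $R_k=\eta_k\sqrt{K_kS_k}+\beta_kS_k$. Suppose that $\eta_k,\beta_k\ge0$ are deterministic, $\|\eta\|_\theta<\infty$ and $\sum\beta_k<\infty$. Then, almost surely, $E_k$ converges, $K_k\to0$ and $\sum D_k<\infty$.*

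*Proof.* For $k\in B_m$ let $\lambda_k=h_k+\eta_k/\sum_{j\in B_m}\eta_j$, with $0/0=0$. The block sums of $\lambda$ are at most $3$, and $\sum\eta_k^2/\lambda_k\le\|\eta\|_\theta^2$.

The sequence $a_k$ of Proposition 2(b) is bounded and satisfies $a_k=\lambda_k+(1-ch_k)a_{k+1}$. Moreover $a_k\ge\sum_{j\ge k}h_j\prod_{k\le i<j}(1-h_i)=1$. Choose $\varepsilon>0$ with $\varepsilon\sup a_k\le c/2$, and put
$$V_k=1+E_k+\varepsilon a_kK_k\ge\varepsilon S_k .$$
By (4) and Young's inequality,
$$\begin{aligned}\mathbb E_kV_{k+1}&\le V_k-\tfrac c2D_k-\varepsilon\lambda_kK_k+2R_k\\&\le\Big(1+\frac{2\eta_k^2}{\varepsilon^2\lambda_k}+\frac{2\beta_k}\varepsilon\Big)V_k-\tfrac c2D_k-\tfrac\varepsilon2\lambda_kK_k .\end{aligned}$$
So a.s. $S_k$ is bounded, $\sum D_k<\infty$ and $\sum\lambda_kK_k<\infty$. The Cauchy–Schwarz inequality then gives $\sum R_k<\infty$.

Applying the Robbins–Siegmund theorem to each inequality in (4), we see that $E_k$ and $K_k$ converge. The limit of $K_k$ is zero because $\sum h_kK_k<\infty=\sum h_k$. ∎

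## 3 Application to the stochastic subgradient method

**Algorithm 1 (ssgd).** For $k=1,2,\dots$, form $x_k$, draw a stochastic subgradient $g_k$ of $f$ at $x_k$, and form $v_{k+1}$, as in (1).

**Assumption 1.**

(a) The function $f:\mathcal H\to\mathbb R$ is convex and continuous, and attains its minimum $f^*$ over $C$.

(b) Every subgradient of $f$ at $x$ has norm at most $M(1+\|x\|)$. Also $\mathbb E_k\|g_k\|^2\le M^2N_k^2$, where $N_k=1+\|x_k\|$.

(c) $\mathbb E_kg_k\in\partial f(x_k)$.

Call a sequence $\bar\alpha_k\ge0$ *regular* if $w_k=t_k^2\bar\alpha_k$ satisfies
$$w_k-w_{k-1}\le\kappa h_kw_k\quad\text{for some }\kappa\in[0,1)\text{ and all large }k. \tag{5}$$
The zero sequence is regular.

**Assumption 2.** We have $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, and $\|(t_k(\alpha_k-\bar\alpha_k))\|_\theta<\infty$ for some regular $\bar\alpha$.

By (3), the condition in the abstract implies Assumption 2.

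### 3.1 Lemmas for the subgradient method

In this subsection Assumptions 1(a), 1(b) and 2 hold. In view of Sections 4 and 5, we replace Assumption 1(c) by a weaker property. With $\hat x_k=x_k$ or $\hat x_k=\Pi_Cx_k$, we require for all large $k$ that
$$f(y)\ge f(\hat x_k)+\langle\mathbb E_kg_k,y-\hat x_k\rangle-\alpha_kM^2N_k^2\qquad(y\in\mathcal H). \tag{6}$$
Below, $M'$ denotes deterministic constants independent of $k$. Assumption 1(b) gives
$$|f(y)-f(x)|\le M(1+\|x\|+\|y-x\|)\,\|y-x\|. \tag{7}$$

The first lemma is a nonsmooth form of the basic inequality of FISTA; compare [5, 17].

**Lemma 4.** *For all large $k$ and every $\mathcal F_k$-measurable $y\in C$,*
$$\mathbb E_k\big[\tfrac12\|v_{k+1}-y\|^2+\alpha_kf(v_{k+1})\big]\le\tfrac12\|x_k-y\|^2+\alpha_kf(y)+M'\alpha_k^2N_k^2 .$$

*Proof.* Let $d=\|v_{k+1}-x_k\|$, so that $\|v_{k+1}-\hat x_k\|\le d$. The characterization of the projection gives
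$$\tfrac12\|v_{k+1}-y\|^2\le\tfrac12\|x_k-y\|^2-\tfrac12d^2+\alpha_k\langle g_k,y-v_{k+1}\rangle .$$
Put $\zeta=\|g_k\|+M(1+\|\hat x_k\|)$. By (7),
$$\begin{aligned}\tfrac12\|v_{k+1}-y\|^2+\alpha_kf(v_{k+1})\le{}&\tfrac12\|x_k-y\|^2+\alpha_k\big(f(\hat x_k)+\langle g_k,y-\hat x_k\rangle\big)\\&+\alpha_k\zeta d-(\tfrac12-\alpha_kM)d^2 .\end{aligned}$$
Once $\alpha_kM\le1/4$, the last line is at most $\alpha_k^2\zeta^2$. Take conditional expectations, and use (6) and $\|\hat x_k\|\le\|x_k\|+\|\Pi_C0\|$. ∎

The usual energy argument puts the weight $t_k^2\alpha_k=t_k\gamma_k$ on the objective. For irregular steps this weight oscillates, and the argument fails. The next lemma provides a substitute.

**Lemma 5.** *Let $c=(1-\kappa)/2$. There are sequences $\hat w_k,\eta_k\ge0$ with $\sup|\hat w_k-w_k|<\infty$ and $\|\eta\|_\theta<\infty$ such that, for large $k$,*
$$\hat w_k\le(1-ch_k)\hat w_{k-1}+(1-c)\gamma_k,\qquad|\hat w_k-t_k\gamma_k|+\gamma_k\le t_k\eta_k. \tag{8}$$

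*Proof.* Let $\eta^0_k=t_k|\alpha_k-\bar\alpha_k|$, so that $h_kw_k\le\gamma_k+\eta_k^0$. Write $w_k=(1-ch_k)w_k+ch_kw_k$ and apply (5) to the first term. Since $\kappa+c=1-c$, we get
$$w_k\le(1-ch_k)w_{k-1}+(1-c)\gamma_k+\eta^0_k .$$
Let $b_0=0$, $b_k=(1-ch_k)b_{k-1}+\eta_k^0$ and $\hat w_k=(w_k-b_k)_+$. Subtracting the recursion for $b_k$ gives the first inequality in (8). The second holds with $\eta_k=\eta^0_k+h_kb_k+h_k\gamma_k$. The remaining claims follow from Proposition 2(a) and (3). ∎

### 3.2 Almost sure convergence

**Theorem 6.** *Under Assumptions 1 and 2, almost surely $v_k$ and $x_k$ converge weakly to the same minimizer of $f$ over $C$, and*
$$(1+t_k^2\bar\alpha_k)\big(f(v_{k+1})-f^*\big)\to0 .$$
*This remains true if Assumption 1(c) is replaced by (6), and if the bound on $\mathbb E_k\|g_k\|^2$ holds only for large $k$.*

*Proof.* **Step 1: two energies.** Fix a minimizer $x^*$. Put $e_k=f(v_k)-f^*$, which is nonnegative for $k\ge2$, and
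$$E_k=\tfrac12\|z_k-x^*\|^2+\hat w_{k-1}e_k,\qquad K_k=\tfrac12\|u_k\|^2+\hat w_{k-1}e_k .$$
Apart from the weight $\hat w$, these are the energies used in [4, 7].

Apply Lemma 4 with $y=(1-h_k)v_k+h_kx^*$ and with $y=v_k$, and multiply by $t_k^2$. By convexity and Proposition 1,
$$\mathbb E_k\big[\tfrac12\|z_{k+1}-x^*\|^2+t_k\gamma_k(e_{k+1}-e_k)\big]\le\tfrac12\|z_k-x^*\|^2-\gamma_ke_k+M'\gamma_k^2N_k^2, \tag{9}$$
$$\mathbb E_k\big[\tfrac12\|\tilde u_k\|^2+t_k\gamma_k(e_{k+1}-e_k)\big]\le\tfrac12\|u_k\|^2+M'\gamma_k^2N_k^2. \tag{10}$$
Multiply (10) by $1-ch_k$, and note that $\|u_{k+1}\|^2\le(1-ch_k)\|\tilde u_k\|^2$.

In both inequalities, now replace the coefficient of $e_{k+1}-e_k$ by $\hat w_k$. By (8), the coefficient changes by at most $t_k\eta_k$. With $S_k=1+E_k+K_k$, we have $\|v_k\|+N_k\le M'\sqrt{S_k}$ and $\|u_k\|\le\sqrt{2K_k}$. By (7) and (2), the replacement therefore costs at most
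$$M\eta_k\,\mathbb E_k\big[(1+\|v_k\|+\|\tilde u_k\|)\|\tilde u_k\|\big]\le M'\eta_k\big(\sqrt{K_kS_k}+\gamma_kS_k\big).$$
Thus, with $R_k=M'\eta_k\sqrt{K_kS_k}+M'(\eta_k\gamma_k+\gamma_k^2)S_k$,
$$\mathbb E_kE_{k+1}\le\tfrac12\|z_k-x^*\|^2+(\hat w_k-\gamma_k)e_k+R_k,$$
$$\mathbb E_kK_{k+1}\le\tfrac12(1-ch_k)\|u_k\|^2+\hat w_ke_k+R_k .$$
The first inequality in (8) turns these into (4), with $D_k=\gamma_ke_k$. The series $\sum(\eta_k\gamma_k+\gamma_k^2)$ converges by (3). Lemma 3 shows that, almost surely,
$$u_k\to0,\qquad\hat w_{k-1}e_k\to0,\qquad\sum\gamma_ke_k<\infty,\qquad\|v_k-x^*\|\text{ converges}. \tag{11}$$
In particular, $v_k$ and $x_k$ are bounded and $x_k-v_k\to0$.

**Step 2: function values.** We adapt an argument of [1]. The martingale series $\sum\gamma_k(\|g_k\|-\mathbb E_k\|g_k\|)$ has a.s. summable conditional variances, so it converges a.s. By Proposition 1,
$$\|v_{k+1}-v_k\|+\|u_{k+1}\|=\|\tilde u_k\|\le\|u_k\|+\gamma_k\|g_k\| .$$
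Sum this inequality and use (7). For some finite random $L$,
$$|e_n-e_m|\le L\sum_{m\le k<n}\gamma_k+o(1)\qquad(m\to\infty),$$
uniformly in $n\ge m$.

Given $\varepsilon>0$, let $n\ge m$ be the first index with $e_n\le\varepsilon$. It exists because $\sum\gamma_ke_k<\infty=\sum\gamma_k$. Then
$$e_m\le\varepsilon+\frac L\varepsilon\sum_{k\ge m}\gamma_ke_k+o(1).$$
Hence $e_m\to0$. Since $w_k-\hat w_k$ is bounded, (11) also gives $w_ke_{k+1}\to0$.

**Step 3: iterates.** As in [8], apply (11) to a countable dense set of minimizers. On one event of probability one, $\|v_k-x^*\|$ then converges for every minimizer $x^*$. By Step 2 and weak lower semicontinuity, every weak cluster point of $(v_k)$ is a minimizer. Opial's lemma [13] states that these two properties imply weak convergence to a minimizer. ∎

For bounded iterates, no growth rate is needed.

**Theorem 7.** *In Assumption 1(b), replace $M(1+\|x\|)$ and $MN_k$ by $\Phi(\|x\|)$ and $\Phi(\|x_k\|)$, where $\Phi$ is any finite nondecreasing function. Then the conclusions of Theorem 6 hold almost surely on the event $\{\sup_k\|x_k\|<\infty\}$.*

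*Proof.* Fix an integer $R>\|x^*\|$, and let
$$f_R(x)=\sup\{f(y)+\langle g,x-y\rangle:\|y\|<R,\ g\in\partial f(y)\}.$$
This function is convex and Lipschitz, and equals $f$ on the open ball of radius $R$. So $x^*$ is a local, and hence global, minimizer of $f_R$ over $C$.

From the first index with $\|x_k\|\ge R$ onward, continue the iteration with the least-norm subgradient of $f_R$. Theorem 6 applies to this modified process and $f_R$. On $\{\sup\|x_k\|<R\}$ the two processes coincide. On that event the weak limit and all late $v_k$ lie in the open ball, because $x_k-v_k\to0$. Take the union over $R$. ∎

**Remark 8.** If $\theta_k\le d<1$, then $1\le t_k\le1/(1-d)$. Assumption 2 with $\bar\alpha=0$ then reduces to $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. So Theorem 7 contains the main theorem of [18], read with the bound on $g_k$ that its proof uses. Theorem 6 contains the variant with bounded subgradients.

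**Remark 9.** Under Assumption 1, the iterates also converge in the borderline case $\kappa=1$, provided $\alpha=\bar\alpha$ and $w_k\to\infty$. Indeed, with $\hat w=w$, (9) gives $\mathbb E_kE_{k+1}\le E_k+M'\gamma_k^2N_k^2$. Since $x_k$ is a deterministic convex combination of $v_1,z_1,\dots,z_k$, Gronwall's inequality bounds $\mathbb EE_k$ and $\mathbb EN_k^2$. So a.s. $E_k$ converges, $v_k$ is bounded and $e_k\to0$.

Now subtract the energies of two minimizers $x^*,y^*$, as Jang and Ryu [11] do. It follows that $\langle z_k,x^*-y^*\rangle$ converges, and by Proposition 1 so does $\langle v_k,x^*-y^*\rangle$. With the density argument of Step 3, this makes the weak cluster point unique.

## 4 Application to the proximal Robbins–Monro method

Let $\xi_k$ be a copy of $\xi$ that is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. All subgradients are selected measurably.

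**Algorithm 2 (prox-RM).** Form $x_k$ as in (1), and set
$$v_{k+1}=\arg\min_{v\in C}\big\{\alpha_kF(v,\xi_k)+\tfrac12\|v-x_k\|^2\big\}.$$

**Assumption 3.** The function $F$ is jointly measurable, and $F(\cdot,\xi)$ is convex and continuous. Its mean $f$ is finite and attains its minimum over $C$. Every $g\in\partial F(x,\xi)$ satisfies $\|g\|\le L(\xi)+M\|x\|$, where $\mathbb EL(\xi)^2<\infty$.

### 4.1 A lemma for implicit steps

**Lemma 10.** *Let Assumption 3 hold and let $\alpha_k\to0$. Suppose that $g_k\in\partial F(y_k,\xi_k)$ and*
$$\|y_k-\hat x_k\|\le\alpha_k\big(L(\xi_k)+M\|y_k\|\big).$$
*Then Assumptions 1(a), 1(b) and (6) hold for large $k$, with a larger constant.*

*Proof.* The function $f$ is $(\mathbb EL+MR)$-Lipschitz on the ball of radius $R$, which gives the conditions on $f$.

Let $\zeta=L(\xi_k)+M\|\hat x_k\|$. If $\alpha_kM\le1/2$, the hypothesis yields $L(\xi_k)+M\|y_k\|\le2\zeta$. Hence $\|g_k\|\le2\zeta$ and $\|y_k-\hat x_k\|\le2\alpha_k\zeta$. Therefore
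$$F(y,\xi_k)\ge F(y_k,\xi_k)+\langle g_k,y-y_k\rangle\ge F(\hat x_k,\xi_k)+\langle g_k,y-\hat x_k\rangle-6\alpha_k\zeta^2 .$$
Take conditional expectations and use $\mathbb E_k\zeta^2\le M'N_k^2$. ∎

### 4.2 Almost sure convergence

**Theorem 11.** *Under Assumptions 2 and 3, the conclusions of Theorem 6 hold for Algorithm 2.*

*Proof.* The optimality condition reads $v_{k+1}=\Pi_C(x_k-\alpha_kg_k)$ with $g_k\in\partial F(v_{k+1},\xi_k)$. Thus $\|v_{k+1}-\Pi_Cx_k\|\le\alpha_k\|g_k\|$. Apply Lemma 10 with $y_k=v_{k+1}$ and $\hat x_k=\Pi_Cx_k$, and then Theorem 6. ∎

The corresponding theorem of [18] assumes bounded iterates and nonincreasing momentum. That paper also states a constant-momentum version with no moment condition, but some such condition is needed. Take $F(x,\xi)=\xi x$ on $\mathbb R$ and $\alpha_k=k^{-2/3}$, with $\xi$ symmetric and integrable and $\mathbb E|\xi|^{3/2}=\infty$. By the Borel–Cantelli lemma, a.s. $|v_{k+1}-x_k|>1$ infinitely often.

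## 5 Application to composite optimization

Let $F=G+H$.

**Algorithm 3 (prox-RM-ssgd).** Form $x_k$ as in (1), and set
$$y_k=\operatorname{prox}_{\alpha_kG(\cdot,\xi_k)}(x_k),\qquad v_{k+1}=\Pi_C(y_k-\alpha_kg_k^H),\qquad g_k^H\in\partial H(y_k,\xi_k).$$

**Theorem 12.** *Let Assumptions 2 and 3 hold. Suppose that $G$ and $H$ each have the measurability, convexity, continuity and subgradient bound of Assumption 3. Then the conclusions of Theorem 6 hold for Algorithm 3.*

*Proof.* We have $y_k=x_k-\alpha_kg_k^G$ with $g_k^G\in\partial G(y_k,\xi_k)$. So (1) holds with $g_k=g_k^G+g_k^H\in\partial F(y_k,\xi_k)$. Apply Lemma 10 with $\hat x_k=x_k$, and then Theorem 6. ∎

These assumptions cover finite-sum least squares, least absolute deviations and the Lasso.

## 6 Counterexamples for Nesterov accelerated methods

Fix the momentum sequence. Call a step sequence *safe* if Algorithm 1 converges weakly to a minimizer, almost surely, for every starting pair and every problem and oracle satisfying Assumption 1. Every example below has $C=\mathcal H$.

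**Proposition 13.** *A safe sequence satisfies $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.*

*Proof.* If $\sum\gamma_k<\infty$, take $f(x)=|x|$ without noise and $v_0=v_1=1+\sum\gamma_k$. Then $z_k\ge1$, and so $v_k\ge1$, for all $k$.

If $\sum\gamma_k^2=\infty$, take $f=0$, $v_0=v_1=0$ and independent symmetric signs $g_k$. Then
$$v_n=-\sum_{k<n}\gamma_k\Big(1-\prod_{k\le j<n}(1-h_j)\Big)g_k .$$
So $\mathbb Ev_n^2\to\infty$ and $\mathbb Ev_n^4\le3(\mathbb Ev_n^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(v_n^2\ge\frac12\mathbb Ev_n^2)\ge\frac1{12}$, which rules out almost sure convergence. ∎

The remaining constructions use no noise.

### 6.1 The absolute value

**Theorem 14.** *For weights $\omega_k>0$, the following are equivalent.*

*(i) Every step sequence with $\sum t_k\alpha_k=\infty$ and $\sum\omega_k\alpha_k^2<\infty$ is safe.*

*(ii) Every such sequence gives convergent iterates for $f(x)=|x|$ on $\mathbb R$, without noise.*

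*(iii) $\sup_m\sum_{k\in B_m}t_k^2/\omega_k<\infty$.*

*In particular, $\omega_k=t_k^3$ always has these properties. For $r<3$, the weights $\omega_k=t_k^r$ have them if and only if $\sup t_k<\infty$.*

*Proof.* Write $\Lambda(J)=\sum_Jt_k^2/\omega_k$. By Cauchy–Schwarz, $\|\gamma\|_\theta^2\le\sup_m\Lambda(B_m)\sum\omega_k\alpha_k^2$. So (iii) implies (i), by Theorem 6 with $\bar\alpha=0$. Clearly (i) implies (ii).

Suppose (iii) fails. Group the indices $k\in B_m$ by the integer part of $8\sum_{j\in B_m,\,j<k}h_j$. This cuts $B_m$ into at most eight intervals $J$, each with $\sum_{k\in J,\,k<\max J}h_k\le1/8$. So there are arbitrarily late intervals of this kind with $\Lambda(J)$ arbitrarily large.

Start from $v_0=v_1=1$, and suppose that stage $n$ begins with $z_k=\sigma\in\{-1,1\}$. While the steps are zero, $z_k$ stays fixed and $v_k$ tends to $\sigma$. Keep them zero until an interval $J$ as above, with $\Lambda(J)\ge2^n$, at whose first index $|v_k-\sigma|\le1/4$. On $J$ set
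$$\gamma_k=\frac{2t_k^2}{\omega_k\Lambda(J)} .$$

We check by induction that $g_k=\sigma$ on $J$. At the first index, $x_k$ lies between $v_k$ and $\sigma$. Afterwards $v_k,z_k\in[-1,1]$, so $|v_k-v_{k-1}|\le2h_{k-1}$. Hence $\sigma v_k\ge1/2$ and $|x_k-v_k|\le1/4$, which gives $\sigma x_k>0$.

The stage therefore ends with $z=-\sigma$. It contributes $2$ to $\sum\gamma_k$ and at most $4\cdot2^{-n}$ to $\sum\omega_k\alpha_k^2$. The iterates oscillate, so (ii) fails.

For $\omega_k=t_k^r$ we have $\Lambda(B_m)=\sum_{B_m}h_kt_k^{3-r}$. This is bounded if $r=3$ or if $\sup t_k<\infty$. Conversely, $t_{k+1}\ge(1-h_k)t_k$, so $t_n\ge t_j/2$ for all $n\ge j$ with $\sum_{j\le k<n}h_k\le1/2$. These indices $n$ meet at most two blocks, and their $h_n$ sum to at least $1/2$. For $r<3$, one of these blocks has $\Lambda(B_m)\ge\frac14(t_j/2)^{3-r}$. ∎

### 6.2 A maximum of affine functions

Call a nonnegative sequence $(y_k)$ *tempered* if $e^{-\Lambda h_k}y_k\le y_{k+1}\le e^{\Lambda h_k}y_k$ for some constant $\Lambda$ and all $k$. Such a sequence is identically zero or positive, and it varies by a bounded factor on each block.

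**Theorem 15.** *Let $\bar\alpha$ be regular and $\delta_k\ge0$, with $(t_k^2\bar\alpha_k)$ and $(t_k^2\delta_k)$ tempered. Then all step sequences with $|\alpha_k-\bar\alpha_k|\le\delta_k$ and $\sum t_k\alpha_k=\infty$ are safe if and only if*
$$\sum t_k^2\bar\alpha_k^2+\sum t_k^3\delta_k^2<\infty. \tag{12}$$
*If (12) fails but $\sum t_k^2(\bar\alpha_k+\delta_k)^2<\infty$, then one such sequence gives $\|v_k\|\to\infty$ for a Lipschitz convex function on $\ell^2$ that has a minimizer, using exact subgradients.*

The construction passes momentum from one coordinate to the next, as in a row of colliding balls. A slightly larger step in the second half of each collision makes the outgoing momentum exceed the incoming one. The use of fresh coordinates and a maximum of affine functions comes from the lower bounds of Nemirovski and Yudin [12].

*Proof.* Sufficiency follows from Theorem 6 and (3). If $\sum t_k^2(\bar\alpha_k+\delta_k)^2=\infty$, then $\bar\alpha+\delta$ is not safe, by Proposition 13. It remains to prove the last statement.

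In this proof put $w_k=t_k^2(\bar\alpha_k+\delta_k/2)$ and $d_k=t_k^2\delta_k/2\le w_k$. These sequences are positive and tempered, with $\sum h_k^2w_k^2<\infty=\sum h_kd_k^2$. We will choose $t_k^2\alpha_k\in[w_k,w_k+d_k]$. Implied constants depend only on $\Lambda$.

We first prescribe $\alpha_k$ and $g_k$, starting from $v_0=v_1=0$, and then construct $f$. Unless stated otherwise, $t_k^2\alpha_k=w_k$ and $g_k=0$.

**Step 1: good blocks.** Let $W_m=\max_{B_m}w_k$ and $\epsilon_m=\min_{B_m}d_k/w_k\in(0,1]$. Then
$$\sum_m\epsilon_m^2W_m^2=\infty,\qquad\sum_mW_m^2\sum_{k\in B_m}h_k^2<\infty .$$
Fix a small $\zeta\le1/100$, depending only on $\Lambda$, to be chosen in Step 3. Call $B_m$ *good* if $\sum_{B_m}h_k^2\le\zeta^2\epsilon_m^2$. The sum of $\epsilon_m^2W_m^2$ over good blocks still diverges.

Each good block uses its own basis vectors of $\ell^2$. Fix such a block and drop the index $m$. Let $T_k=1$ at its first index, and set
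$$T_{k+1}=(1-h_k)T_k,\qquad p_k=h_kT_k,\qquad\mu_k=\gamma_k/T_k=t_k^2\alpha_k\,p_k/T_k^2 .$$
On the block and at the following index, $e^{-4}\le T_k\le1$. Also $p_{k+1}=\theta_{k+1}p_k\le p_k$, and the $p_k$ sum to at least $1-e^{-1}>0.6$ over the block. In the coordinates belonging to this block, $P_k=u_k/T_k$ starts at zero, and
$$P_{k+1}=P_k-\mu_kg_k,\qquad x_k=v_k+p_kP_k,\qquad v_{k+1}=v_k+p_kP_{k+1}. \tag{13}$$

**Step 2: initial momentum.** Let $J$ be the shortest initial part of the block with $\sum_Jp_k\ge1/4$. This sum is at most $0.26$. For each $k\in J$, take a fresh basis vector $\mathbf e_k$ and set $g_k=-\mathbf e_k$.

Put $\ell_0=(\sum_Jp_k^2)^{1/2}\le\zeta\epsilon$. After $J$, the norm of $P$ is $U_0=(\sum_J\mu_k^2)^{1/2}\asymp W\ell_0$. Since $p_k$ is nonincreasing, every later index in the block satisfies
$$p_k\le4\ell_0^2\le4\zeta\epsilon\ell_0. \tag{14}$$

**Step 3: collisions.** Suppose the current norm of $P$ is $U_n\ge U_0$, and put $\ell_n=\ell_0U_n/U_0$. Stop if $\ell_n>\zeta\epsilon$. Otherwise let $I=[i,j]$ be the shortest next interval with $L=\sum_Ip_k\ge\ell_n$. By (14), $L\le2\ell_n$.

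For $k\in I$ let $\tau_k=(p_i+\dots+p_{k-1})/L$. Set $t_k^2\alpha_k=w_k$ if $\tau_k<1/2$, and $t_k^2\alpha_k=(1+\epsilon)w_k$ otherwise. Define
$$\mu=\sum_{k\in I}\mu_k,\qquad\beta=\frac1\mu\sum_{i\le k<j}\mu_k(1-\tau_k).$$
On $I$, the ratio $w_k/T_k^2$ is constant up to a factor $1+O(L)=1+O(\zeta\epsilon)$. The mesh $p_k/L$ is at most $4\zeta\epsilon$. Comparing the sums with integrals over $[0,1]$ gives
$$\beta=\frac{\frac38+\frac18(1+\epsilon)}{1+\frac\epsilon2}+O(\zeta\epsilon)=\frac12-\frac{\epsilon}{8+4\epsilon}+O(\zeta\epsilon).$$
Choose $\zeta$ so small that this forces $\frac13\le\beta\le\frac12-\frac\epsilon{16}$. Define $U_{n+1}>0$ by
$$U_n^2=\beta\,(U_n^2+U_{n+1}^2). \tag{15}$$
Then $1+\epsilon/10\le U_{n+1}/U_n\le\sqrt2$.

Take a fresh basis vector $\mathbf e$, and for all $k\in I$ set
$$g_k=g=(P_i-U_{n+1}\mathbf e)/\mu .$$
Thus $P_{j+1}=U_{n+1}\mathbf e$. Since $\mu\ge L\min_Iw_k$ and $U_n\asymp W\ell_n$, we have $\|g\|=O(1)$.

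The $\ell_n$ grow geometrically, so the lengths $L$ sum to at most $2\zeta\epsilon(1+10/\epsilon)\le0.22$. All collisions therefore fit in the block. When the procedure stops, $P=U\mathbf e$, where $U$ is at least a constant multiple of $\zeta\epsilon W$.

**Step 4: the function.** Every coordinate of $P$ stays nonnegative. Hence every coordinate of $v_k$ is nondecreasing in $k$, and $x_k\ge v_k\ge0$ coordinatewise.

To each $k\in J$ attach the affine function $r(x)=-\langle\mathbf e_k,x\rangle$. It vanishes at $x_k$ and is nonpositive at every $x_l$. To each collision $I=[i,j]$ attach $r(x)=\langle g,x-v_i\rangle$. We claim that $r(x_l)\ge0$ for $l\in I$, and $r(x_l)\le0$ for all other $l$.

- For $l\in I$, (13) gives
$$\frac{r(x_l)}{p_i+\dots+p_l}=\langle g,P_i\rangle-\|g\|^2\sum_{i\le k<l}\mu_k\frac{p_k+\dots+p_l}{p_i+\dots+p_l}.$$
The right side is nonincreasing in $l$. It vanishes at $l=j$ by (15).
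- For $l<i$, the $\mathbf e$-coordinates of $x_l$ and $v_i$ are zero. On the support of $P_i$ we have $g_l\le0$, and so $x_l\le v_{l+1}\le v_i$ there. Hence $r(x_l)\le0$.
- For $l>j$, we have $x_l=v_{j+1}$ on the support of $P_i$, and $x_l\ge v_{j+1}$ along $\mathbf e$. Hence $r(x_l)\le r(v_{j+1})=r(x_j)-\alpha_j\|g\|^2\le0$.

Let $f$ be the supremum of $0$ and all these affine functions, over all good blocks. Their slopes are uniformly bounded, and each is nonpositive at $x_1=0$. So $f$ is convex and Lipschitz, with minimum $f(0)=0$. By the claim, $g_k\in\partial f(x_k)$ for every $k$.

**Step 5: divergence.** Along the last basis vector of a good block, $z_k$ is eventually constant and at least $e^{-4}U$. By Proposition 1, the same coordinate of $v_k$ tends to this constant. Summing squares over good blocks gives $\|v_k\|\to\infty$. Since the $g_k$ are bounded, Proposition 1 also forces $\sum\gamma_k=\infty$. ∎

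### 6.3 Power schedules and a planar example

**Theorem 16.** *Let $\theta_k=1-a(k+b)^{-q}$ for large $k$, where $0<q\le1$ and $a>0$, with $a\ge3/2$ if $q=1$. Let $c_0>0$, $q+\frac12<s\le q+1$ and $\rho_*=(1+3q)/2$. Consider the step sequences with*
$$\alpha_k=c_0k^{-s}+O(k^{-\rho}),\qquad\sum k^q\alpha_k=\infty .$$

*(a) If $\rho>\rho_*$, all of them are safe, and $f(v_k)-f^*=o(k^{-(2q-s)_+})$ almost surely.*

*(b) If $\rho\le\rho_*$, one of them gives $\|v_k\|\to\infty$, without noise, for a Lipschitz convex function on $\ell^2$ that has a minimizer.*

*(c) If $\rho<\rho_*$, such an example exists in $\mathbb R^2$.*

*Proof.* Let $r_k=1/(1-\theta_k)$ and $d=\lim(r_k-r_{k-1})$. Thus $d=0$ if $q<1$, and $d=1/a$ if $q=1$. Let $\pi_k$ be the product of the $\theta_j$ from a fixed large index up to $k$. Then $\pi_kr_k\to0$ and
$$\pi_{k-1}r_{k-1}-\pi_kr_k=\pi_{k-1}(1-r_k+r_{k-1}).$$
Summing gives $t_k\sim r_k/(1-d)\asymp k^q$. Hence $t_k-t_{k-1}=t_k/r_k-1\to d/(1-d)$.

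For $\bar\alpha_k=c_0k^{-s}$ and $w_k=t_k^2\bar\alpha_k$, it follows that
$$t_k\Big(1-\frac{w_{k-1}}{w_k}\Big)\to\frac{(2-s)d}{1-d}<1 .$$
So $\bar\alpha$ is regular. Every sequence $t_k^2k^{-r}$ is tempered. Moreover $\sum t_k^3k^{-2\rho}<\infty$ exactly when $\rho>\rho_*$. Part (a) now follows from Theorem 6. Part (b) follows from Theorem 15 with $\delta_k=k^{-\rho_*}$.

For (c), we may assume $s<\rho<\rho_*$. If $s<\rho_*$, it suffices to increase $\rho$. Otherwise choose $\max(\rho,q+\frac12)<s'<\rho'<\rho_*$ and use $(s',\rho')$. The resulting steps and $c_0k^{-s}$ are then both $O(k^{-\rho})$.

**Step 1: the function and the scales.** For a large integer $N$, let $p=N/(N-1)$ and
$$f(\sigma,y)=\max_{0\le\lambda\le1}\big\{(1+\lambda)|y|-\lambda^N\sigma/N\big\}.$$
This function is convex, Lipschitz and nonnegative, and vanishes on $[0,\infty)\times\{0\}$. For $\sigma\ge1$ and $|y|\le1$, we have $|y|\le f\le2|y|$, and $f$ has a subgradient
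$$\big(-(|y|/\sigma)^p/N,\ G\big),\qquad1\le|G|\le2,\quad Gy\ge0 .$$
We use this subgradient, and write $x_k=(\sigma_k,y_k)$. The perturbation will sustain an oscillation in $y$, which drives a drift in $\sigma$. Tilted level sets are also used to produce horizontal motion in [20].

Put $\bar\gamma_k=t_k\bar\alpha_k$ and
$$\epsilon_k=k^{s-\rho},\qquad A_k=(k\bar\gamma_k)^{-1/p},\qquad U_k=(t_k\bar\gamma_kA_k)^{1/2},\qquad\tau_k=\bar\gamma_k/U_k .$$
Then $\epsilon_k\to0$ and $A_k\to0$. For $p=1$ we would have $\tau_k\asymp k^{(1+q)/2-s}$ and $h_k/\tau_k\asymp k^{s-\rho_*}$. Both exponents are less than $s-\rho$, because $2s>1+2q$ and $\rho<\rho_*$. We can therefore fix $N$ so large that
$$\tau_k=o(\epsilon_k),\qquad h_k/\tau_k=o(\epsilon_k). \tag{16}$$

**Step 2: the steps.** Choose a large $i_0$. Set $\alpha_k=0$ for $k<i_0$, and $v_0=v_1=(1,y)$ with $f(1,y)=2A_{i_0}$. Divide the indices from $i_0$ onward into consecutive windows, where a window beginning at $i$ has $\lceil4/\tau_i\rceil$ steps.

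In that window, write $\epsilon,A,U,\tau$ for the values at $i$. The sequences $t_k,\bar\gamma_k,A_k,U_k$ have successive ratios $1+O(h_k)$. By (16), they vary by a factor $1+o(\epsilon)$ over the window. Let $G_k$ and $UQ_k$ be the second coordinates of $g_k$ and $u_k$, and put
$$Y_k=y_k/A,\qquad\mathcal E_k=\tfrac12Q_k^2+f(x_k)/A .$$
Let $\chi=1$ if $\mathcal E_i\le2$, and $\chi=-1$ otherwise. In the window, use
$$\alpha_k=\big(1-\chi\epsilon\operatorname{sgn}(G_kQ_k)\big)\bar\alpha_k .$$
This defines a deterministic sequence with $\alpha_k=\bar\alpha_k+O(k^{-\rho})$.

**Step 3: the energy stays in a fixed range.** We prove by induction that $\mathcal E_i\in[1,3]$ at the start of every window, and that $\mathcal E_k\le4$ within it. The error terms below are uniform as $i\to\infty$ and do not depend on $i_0$.

While the bounds hold, $|Q_k|\le3$ and $|y_k|\le5A_k$. The first coordinate of $-\gamma_kg_k$ then lies in $[0,50/k]\subset[0,M_0h_k]$, for a constant $M_0$. By Proposition 1, the first coordinate of $u_k$ stays in $[0,M_0]$. Hence $\sigma_k\ge1$ and $\sigma_{k+1}-\sigma_k=O(h_k)$.

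Use $u_{k+1}=(1-h_k)(u_k-\gamma_kg_k)$ and $x_{k+1}-x_k=h_{k+1}u_{k+1}-\alpha_kg_k$. With (16), these give
$$Q_{k+1}-Q_k=-\tau\big[(1-\chi\epsilon\operatorname{sgn}(G_kQ_k))G_k+o(\epsilon)\big],\qquad Y_{k+1}-Y_k=\tau\big[Q_k+o(\epsilon)\big]. \tag{17}$$
Now apply the subgradient inequalities at $x_k$ and $x_{k+1}$. After division by $A$, the first coordinates contribute $O(A^{p-1}h_k)=o(\tau\epsilon)$. Since $Q_{k+1}-Q_k=o(\epsilon)$, we obtain
$$\tau G_kQ_k-o(\tau\epsilon)\le\frac{f(x_{k+1})-f(x_k)}A\le\tau G_{k+1}Q_{k+1}+o(\tau\epsilon).$$
When these bounds are summed over $k$, their main terms differ only by boundary terms of size $O(\tau)=o(\epsilon)$. Adding the change of $\frac12Q_k^2$ given by (17), we get
$$\mathcal E_l-\mathcal E_i=\chi\,\epsilon\tau\sum_{i\le k<l}|G_kQ_k|+o(\epsilon). \tag{18}$$
This holds for every $l$ up to the start of the next window, provided $\mathcal E_k\le4$ for $k<l$. The right side is $O(\epsilon)$. By induction on $l$, we have $\mathcal E_l\in[0.9,3.1]$ throughout.

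Some index $k\le i+\lceil3/\tau\rceil$ in the window has $|Q_k|\ge1$. Otherwise $|Y_k|\ge0.2$ at all these indices, so $Y_k$ and $G_k$ keep their sign. By (17), $Q$ would then change by more than $2$, which is a contradiction.

Since $|Q_{k+1}-Q_k|\le3\tau$, the window therefore contains a run of at least $1/(6\tau)$ consecutive indices on which $Q_k$ has one sign and $|Q_k|\ge1/2$. Thus $\tau\sum|G_kQ_k|\ge1/12$ over the window. By (18), the energy moves in the direction $\chi$ by at least $\epsilon/13$ and at most $O(\epsilon)$. Passing to the normalization of the next window changes it by $o(\epsilon)$. So it remains in $[1,3]$, and the induction is complete.

**Step 4: the drift.** Along the run, $Y_k$ moves monotonically by at least $\tau/3$ per step. Hence at least $1/(10\tau)$ indices in the window have $|y_k|\ge A/100$.

Suppose $\sigma_k$ were bounded. At each such index, the first coordinate of $z_k$ would increase by at least a constant times $\bar\gamma_iA^p=1/i$. Its increase over the window would be at least a constant times the sum of $1/k$ over the window, so it would tend to infinity. But it is at most $\sigma_k+M_0$, which is a contradiction.

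So $\sigma_k$ is unbounded. The first coordinate of $v_k$ is nondecreasing and within $M_0$ of $\sigma_k$, so it tends to infinity. ∎

For example, take Nesterov's choice $\theta_k=(k-1)/(k+2)$. All steps $\alpha_k=k^{-7/4}+O(k^{-2.1})$ are safe. Yet some steps $\alpha_k=k^{-7/4}+O(k^{-1.9})$ send the iterates to infinity on a planar problem without noise.

## 7 Conclusion

Stochastic approximation with Nesterov momentum converges on nonsmooth convex problems without a boundedness assumption, without monotone parameters, and with momentum tending to one. The regular part of the step size must be square summable with weight $t_k^2$, and the irregular part with weight $t_k^3$. For bounded memory, both requirements reduce to the classical one.

The necessity statements in Theorems 14–16 concern classes of step sequences, and do not classify each individual sequence. The example for Theorem 15, and hence for the endpoint $\rho=\rho_*$, is infinite-dimensional. We do not know whether divergence at this endpoint can occur in finite dimension.
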